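# Random Jacobians and Dense Local Minima in CHoKI-Based MPC

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies the derivatives and local minima that arise when a predictive controller uses a componentwise Hölder kinky inference (CHoKI) model, learned from many independent noisy samples. With unit exponents the model converges to the plant, but its Jacobian converges in law to a random matrix with independent three-valued entries. The local minimizers of the control problem almost surely fill an explicit set, given by the adjoint of the reachability recursion. We find the exact order of their number, and the sharp scale of a smoothing that removes them and keeps the Lipschitz matrix. With exponents below one, they fill the interior of the feasible set wherever the cost is sensitive to every predicted output.**

***Index Terms*—Kinky inference, local minima, machine learning, nonsmooth optimization, predictive control.**

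## I. Introduction

Nonlinear set membership (NSM) [2] and kinky inference (KI) [3] predict an unknown function by averaging an upper and a lower envelope of the data. Their error bounds make them suitable for robust model predictive control (MPC) [4]. Manzano *et al.* [1] introduced a componentwise version, CHoKI, with one constant and one exponent for each input–output pair. It has since been applied to glucose regulation [5].

The convergence theory of these methods concerns the *values* of the predictor. In particular, Huang, Roberts and Calliess [6] proved uniform convergence rates under bounded random noise. An implementation also depends on the local shape of the predictor. In the case study of [1], the terminal cost comes from a linearization of the model, and the control problem is passed to a local solver. We therefore ask: *as the data grow, what do the linearization and the local solutions converge to?*

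The closest work is by Maddalena and Jones [7]. They showed that, for fixed data, NSM tends to a nearest neighbor rule as its constant grows, and they warned of numerical problems in MPC. Smooth surrogates were proposed in [8], [9]. More generally, it is well known that a uniformly small error can create local minima [10]. For robust phase retrieval, Wang, Díaz and Jiang [11] recently proved that spurious minima occur with probability bounded away from zero, and bounded their expected number from below. The minima they construct approach saddle points of the true objective. To our knowledge, neither limit in our question has been identified for any of these predictors.

The first contribution is the limit law of the Jacobian (Theorem 1). It is an unbiased random rounding of the true Jacobian, and it depends on neither the noise distribution nor the sampling density.

The main contribution concerns the controller. Its local minimizers almost surely become dense in an explicit open set, even if the true cost is strictly convex. A matching necessary condition is proven (Theorem 2), together with matching bounds on their number (Theorem 3). Exponents below one are treated in Theorem 4. Theorem 5 gives a remedy and its sharp scale.

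*Notation:* The vector $(v,w)$ stacks $v$ and $w$. Absolute values and inequalities act entrywise. The norm $\|\cdot\|$ is the maximum norm, its induced matrix norm or, for functions, its supremum over the domain $\mathcal W$. We write $Q(v,r)=\{w:\|w-v\|\le r\}$. The $i$th row of $M$ is $M_i$, the vector of ones is $\mathbb 1$, and $\mathbf e_j$ is the $j$th unit vector. Positive constants $c,C$ do not depend on the sample size and may change between lines.

## II. Local Structure of the CHoKI Predictor

Let $\mathcal W\subset\mathbb R^d$ be a closed cube of unit side and $f:\mathcal W\to\mathbb R^{n_y}$. The data are the pairs $(w_t,\tilde y_t)$, $t=1,\dots,n$, with $\tilde y_t=f(w_t)+e_t$. The predictor of [1] is

$$\hat f_i(q)=\tfrac12\min_t\big(\tilde y_{t,i}+\mathfrak d_i(q-w_t)\big)+\tfrac12\max_t\big(\tilde y_{t,i}-\mathfrak d_i(q-w_t)\big),\tag{1}$$

where $\mathfrak d_i(z)=\sum_j\mathcal L_{ij}|z_j|^{\mathcal P_{ij}}$. Except in Theorem 4, all exponents equal one, as in the case study of [1]. A map $g$ is called *$\mathcal L$-Lipschitz* if $|g(w)-g(w')|\le\mathcal L|w-w'|$. The predictor has this property on all of $\mathbb R^d$ [1, Lemma 1].

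*Assumption 1:* $f$ is continuously differentiable, and $|\partial_jf_i|<\mathcal L_{ij}$ on $\mathcal W$ for all $i,j$.

*Assumption 2:* The pairs $(w_t,e_t)$, $t\ge1$, are independent and identically distributed, and $w_t,e_{t,1},\dots,e_{t,n_y}$ are independent. The input $w_t$ has a continuous positive density on $\mathcal W$. The law of $e_{t,i}$ has no atoms, and the smallest closed interval that carries it is $[-\bar e_i,\bar e_i]$.

*Assumption 3:* For some $\alpha,s_0>0$, each variable $\xi^\pm_{t,i}=\bar e_i\pm e_{t,i}$ has a density between $cs^{\alpha-1}$ and $Cs^{\alpha-1}$ on $0<s<s_0$.

Uniform and truncated Gaussian noise have $\alpha=1$. We fix $\kappa>0$ such that $|\partial_jf_i|\le\mathcal L_{ij}-\kappa$, and set

$$\bar L=\|\mathcal L\|,\qquad h_n=n^{-1/(d+\alpha)},\qquad\varepsilon_n=(\log n/n)^{1/(d+\alpha)}.$$

### A. Prediction Error

For $q,w\in\mathcal W$, let $\rho_i^\pm(q,w)=\mathfrak d_i(q-w)\pm(f_i(w)-f_i(q))$. This function is $2\bar L$-Lipschitz in $q$, and

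$$\kappa\|q-w\|\le\rho_i^\pm(q,w)\le2\bar L\|q-w\|.\tag{2}$$

The $(i,\pm)$ *score* of sample $t$ at $q$ is $\xi^\pm_{t,i}+\rho_i^\pm(q,w_t)$. Let $E_i^\pm(q)\ge0$ be the least score, and call a sample that attains it a *winner*. The $(i,+)$ winners attain the minimum in (1), and the $(i,-)$ winners attain the maximum. Substitution gives

$$\hat f_i=f_i+\tfrac12(E_i^+-E_i^-).\tag{3}$$

The rate in the next lemma is that of [6, Theorem 7]. We prove it in the form needed later.

*Lemma 1:* Let Assumptions 1–3 hold. For all $q\in\mathcal W$ and $s>0$, a given score at $q$ is at most $s$ with probability at most $Cs^{d+\alpha}$, and

$$\Pr(E_i^\pm(q)\ge s)\le\exp(-cns^{d+\alpha}).\tag{4}$$

Almost surely, $\|E_i^\pm\|$ and $\|\hat f-f\|$ are $O(\varepsilon_n)$.

*Proof:* A score of at most $s$ requires $\xi\le s$ and $\|w-q\|\le s/\kappa$, which gives the first bound. The score is below $s$ if $\xi<s/2$ and $\|w-q\|\le s/(4\bar L)$. This has probability at least $cs^{d+\alpha}$ for $s$ in any bounded range. Since scores are bounded, (4) follows. Finally, apply (4) with $s=C\varepsilon_n$, $C$ large, on a grid of spacing $\varepsilon_n$. The Borel–Cantelli lemma and Lipschitz continuity give the last claim. ■

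### B. Limit Law of the Jacobian

To cover predicted trajectories, a query may depend on earlier predictions. Given continuous maps $\chi_1,\dots,\chi_K$, with $\chi_1$ constant, let

$$q_k=\chi_k\big(f(q_1),\dots,f(q_{k-1})\big),\qquad\hat q_k=\chi_k\big(\hat f(\hat q_1),\dots,\hat f(\hat q_{k-1})\big).$$

Constant maps give fixed queries. The proofs of the next two results are in the appendix.

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $q_1,\dots,q_K$ be distinct interior points of $\mathcal W$. With probability tending to one, $\hat f$ is affine near every $\hat q_k$. The derivatives $\partial_j\hat f_i(\hat q_k)$, over all $i,j,k$, converge jointly in law to independent variables $D_{ijk}$ with

$$\Pr(D_{ijk}=\pm\mathcal L_{ij})=\frac{(1\pm\theta)^2}{4},\qquad\Pr(D_{ijk}=0)=\frac{1-\theta^2}{2},\qquad\theta=\frac{\partial_jf_i(q_k)}{\mathcal L_{ij}}.\tag{5}$$

The limit has mean $\partial_jf_i(q_k)$ and variance $(\mathcal L_{ij}^2-\partial_jf_i(q_k)^2)/2$. Thus any safety margin in $\mathcal L$ leaves an error in the linearization that more data do not remove.

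### C. Local Patterns

At small scales, the predictor can imitate any $\mathcal L$-Lipschitz map. We state this in the *Poisson model*, where the number of samples is Poisson with mean $n$. In that model the samples in disjoint regions are independent.

*Lemma 2:* Let Assumptions 1–3 hold. There are constants $A>1$ and $C_0$, and for each $\eta\in(0,1)$ constants $\Lambda_\eta,r_\eta>0$, with the following property. Suppose that

$$r\le r_\eta,\qquad\Lambda:=nr^{d+\alpha}\ge\Lambda_\eta,\qquad Q(v,Ar)\subset\mathcal W,$$

and let $\phi$ be $\mathcal L$-Lipschitz with $\phi(v)=f(v)$. In the Poisson model there is an event of probability at least $\frac12\exp(-C_0\Lambda)$, determined by the samples with $w_t\in Q(v,Ar)$, on which

$$\|\hat f(q)-\phi(q)\|\le\eta r\quad\text{for all }q\in Q(v,r).$$

## III. Local Minima of CHoKI-Based MPC

Fix the measured state and a horizon $N$. The decision variable is $\mathbf u=(u_0,\dots,u_{N-1})\in\mathbb R^m$, with $m=Nn_u$. As in [1], a model $g$ predicts

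$$y_{k+1}=g(v_k),\qquad v_k=(y_k,\dots,y_{k-n_a},u_{k-1},\dots,u_{k-n_b},u_k),\tag{6}$$

where the outputs with $k\le0$ and the inputs with $k<0$ are given. Write $\mathbf y_g(\mathbf u)=(y_1,\dots,y_N)$. For a continuously differentiable cost $\Psi$ and fixed constraint sets, the control problem is

$$\min_{\mathbf u}\ J_g(\mathbf u):=\Psi(\mathbf y_g(\mathbf u),\mathbf u)\qquad\text{s.t. }u_k\in\mathcal U,\quad y_{k+1}\in\mathcal Y_{k+1},\quad 0\le k<N.\tag{7}$$

Its set of local minimizers is denoted $\mathcal S(g)$.

Let $v_k(\mathbf u)$ be the regressors of the true plant $f$. Let $\mathcal F$ be the open set of sequences for which the true regressors, inputs and outputs are interior to $\mathcal W$, $\mathcal U$ and $\mathcal Y_k$, respectively. The partial gradients of $\Psi$ at $(\mathbf y_f(\mathbf u),\mathbf u)$ are denoted $\Psi_y(\mathbf u)$ and $\Psi_u(\mathbf u)$.

*Corollary 1:* Let Assumptions 1 and 2 hold, and let $\mathbf u\in\mathcal F$ have distinct regressors. Then $\nabla J_{\hat f}(\mathbf u)$ exists with probability tending to one, and converges in law to a vector of mean $\nabla J_f(\mathbf u)$.

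*Proof:* Apply Theorem 1 to (6). Each product in the chain rule contains at most one derivative from each stage, and the limits of these derivatives are independent and unbiased. ■

The gradient is therefore correct on average. We show next that the local minimizers nevertheless spread over an open set.

### A. Limit Set

Define the nonnegative matrix $G$ by $G\mathbf a=(c_1,\dots,c_N)$, where

$$c_{k+1}=\mathcal L\,(c_k,\dots,c_{k-n_a},a_{k-1},\dots,a_{k-n_b},a_k),\tag{8}$$

with $c_k=0$ for $k\le0$ and $a_k=0$ for $k<0$. This is the reachability recursion of [1, Lemma 4], driven by a change of input in place of a prediction error. By induction on $k$, every $\mathcal L$-Lipschitz model satisfies

$$|\mathbf y_g(\mathbf u+\Delta)-\mathbf y_g(\mathbf u)|\le G|\Delta|.\tag{9}$$

*Definition 1 (Trapping sets):* Let

$$\mathcal T_\le=\{\mathbf u\in\mathcal F:\ |\Psi_u(\mathbf u)|\le G^T|\Psi_y(\mathbf u)|\},$$

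and let $\mathcal T_<$ be the open subset on which all $m$ inequalities are strict.

*Theorem 2:* Under Assumptions 1–3, the following hold almost surely.

1) Every $\mathbf u\in\mathcal T_<$ satisfies $\operatorname{dist}(\mathbf u,\mathcal S(\hat f))\to0$. The same is true of $\mathcal S(g_n)$ for every sequence of continuous models with $\|g_n-\hat f\|=o(\varepsilon_n)$.
2) Every $\mathbf u\in\mathcal F$ with $\liminf_n\operatorname{dist}(\mathbf u,\mathcal S(\hat f))=0$ belongs to $\mathcal T_\le$.

The proof uses two lemmas, which are proven in the appendix. For $\mathbf u\in\mathcal F$, let $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)$ be the diagonal matrix of signs of $\Psi_y(\mathbf u)$, with $\operatorname{sign}0=1$. Consider the $\mathcal L$-Lipschitz cones

$$\phi_k(q)=f(v_k(\mathbf u))+\Sigma_{k+1}\mathcal L|q-v_k(\mathbf u)|.$$

Using $\phi_k$ at stage $k$ gives equality in (9) for all $\Delta$ at once, and moves every output in its costly direction. We say that $g$ has an *$(r,\eta)$-trap at $\mathbf u$* if $\|g(q)-\phi_k(q)\|\le\eta r$ for all $q\in Q(v_k(\mathbf u),r)$ and all $k<N$.

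*Lemma 3:* For each compact $\mathcal K\subset\mathcal T_<$, there are $r_0>0$, $\eta\in(0,1)$ and $0<\beta'<\beta<1$ with the following property. If a continuous model $g$ has an $(r,\eta)$-trap at $\mathbf u\in\mathcal K$, with $r\le r_0$, then $Q(\mathbf u,\beta r)$ is feasible and

$$\min_{\|\Delta\|=\beta r}J_g(\mathbf u+\Delta)>\max_{\|\Delta\|\le\beta'r}J_g(\mathbf u+\Delta).\tag{10}$$

In particular, the interior of $Q(\mathbf u,\beta r)$ contains a local minimizer.

The second lemma follows the principle behind the Erdős–Rényi law [12]: a rare local pattern appears once there are enough independent places for it.

*Lemma 4:* For each nonempty open $\mathcal O\subset\mathcal T_<$, there are a closed cube $\mathcal K\subset\mathcal O$ and $c_0>0$ with the following property. Fix $\eta\in(0,1)$ and a deterministic sequence $r_n$ such that $\Lambda_n=nr_n^{d+\alpha}$ eventually lies in $[\Lambda_\eta,c_0\log n]$. Almost surely, for large $n$, $\hat f$ has $(r_n,\eta)$-traps at no fewer than $c\exp(-C\Lambda_n)r_n^{-m}$ points of $\mathcal K$, at mutual distances greater than $2r_n$.

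*Proof of Theorem 2:* 1) Let $\mathcal O$ range over a countable base of open subsets of $\mathcal T_<$. Take $\mathcal K,c_0$ from Lemma 4 and $\eta$ from Lemma 3. Apply Lemma 4 with $\eta/2$ and $r_n=c_0^{1/(d+\alpha)}\varepsilon_n$. Eventually $\|g_n-\hat f\|\le\eta r_n/2$, so $g_n$ has an $(r_n,\eta)$-trap in $\mathcal K$. By Lemma 3, it has a local minimizer in $\mathcal O$.

2) Let $\mathbf u_n\in\mathcal S(\hat f)$ tend to $\mathbf u$ along a subsequence. By Lemma 1, $\mathbf y_{\hat f}(\mathbf u_n)\to\mathbf y_f(\mathbf u)$, so the constraints are eventually inactive. Local optimality and (9) give, as $\Delta\to0$ with $n$ fixed,

$$0\le|\nabla_y\Psi|^TG|\Delta|+\nabla_u\Psi^T\Delta+o(\|\Delta\|),$$

with gradients taken at $(\mathbf y_{\hat f}(\mathbf u_n),\mathbf u_n)$. Choosing $\Delta$ along $\pm\mathbf e_j$ gives $|\nabla_u\Psi|\le G^T|\nabla_y\Psi|$. Now let $n\to\infty$. ■

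*Remark 1:* The two sets generically differ by a null set. The last block row of $G$ is positive. Hence, where $\nabla_{y_N}\Psi\ne0$, replacing $\mathcal L$ by $\lambda\mathcal L$ makes every entry of $G^T|\Psi_y|$ strictly increasing in $\lambda$. Such a point lies in $\mathcal T_\le\setminus\mathcal T_<$ for at most one $\lambda$. These exceptional points therefore have measure zero for all but countably many $\lambda\ge1$.

*Remark 2:* Theorem 2 also covers matrices $\mathcal L^{(n)}$ tuned on the same data, provided that $\mathcal L^{(n)}\to\mathcal L$ almost surely. By (2), all scores change by a uniform factor $1+o(1)$. By (3) and Lemma 1, the predictor then changes by $o(\varepsilon_n)$, so part 1 applies. The proof of part 2 holds with the corresponding matrices $G^{(n)}\to G$.

### B. Number of Local Minimizers

The next theorem counts the minimizers, and shows that they trap a nonvanishing fraction of initial guesses. It is proven in the appendix, as are Theorems 4 and 5.

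*Theorem 3:* Let Assumptions 1–3 hold, and let $\mathcal O\subset\mathcal T_<$ be nonempty and open, with compact closure in $\mathcal F$.

1) Almost surely, for large $n$, $\mathcal O$ contains at least $c\,n^{m/(d+\alpha)}$ points of $\mathcal S(\hat f)$. It also contains a feasible set of volume at least $c$, from which every continuous path with nonincreasing cost stays within $Ch_n$ of its starting point.
2) Suppose that the constraint sets are convex, and that $\Psi(\mathbf y,\mathbf u)-\gamma\mathbf u^T\mathbf u$ is convex for some $\gamma>0$. Then the expected number of points of $\mathcal S(\hat f)$ in $\mathcal O$ is at most $C\,n^{m/(d+\alpha)}$.

Part 2 covers the usual quadratic costs with a positive definite input weight.

### C. Exponents Below One

An exponent below one creates cusps of infinite slope, and the restriction to $\mathcal T_\le$ disappears.

*Theorem 4:* Let Assumptions 1–3 hold, and let (1) have exponents $\mathcal P_{ij}\in(0,1]$. Suppose that, in some row of $\mathcal P$, the $n_u$ entries of the current input are below one. Almost surely, $\operatorname{dist}(\mathbf u,\mathcal S(\hat f))\to0$ for every $\mathbf u\in\mathcal F$ at which no entry of $\Psi_y(\mathbf u)$ vanishes.

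### D. Removing the Spurious Minimizers

We return to unit exponents. By Theorem 2, no continuous modification of size $o(\varepsilon_n)$ removes the spurious minimizers, even if it is smooth. Any larger order is enough, as standard simplicial interpolation [13] shows.

Divide $\mathcal W$ into cells of side $\delta$, with $1/\delta$ an integer. Write $q=p_0+\delta\lambda$, where $p_0$ is the lowest vertex of a cell and $\lambda\in[0,1]^d$. Sort the coordinates so that $\lambda_{j_1}\ge\dots\ge\lambda_{j_d}$, put $p_l=p_{l-1}+\delta\mathbf e_{j_l}$, and define

$$\hat f^\delta(q)=\hat f(p_0)+\sum_{l=1}^d\lambda_{j_l}\big(\hat f(p_l)-\hat f(p_{l-1})\big).\tag{11}$$

Queries outside $\mathcal W$ are clipped coordinatewise. This map is continuous and piecewise affine. It takes $d+1$ evaluations of (1), and the grid is never stored.

*Theorem 5:* The map $\hat f^\delta$ is $\mathcal L$-Lipschitz, and $|\hat f^\delta-\hat f|\le\delta\mathcal L\mathbb 1$ on $\mathcal W$. If Assumptions 1–3 hold and $\delta_n\to0$, then almost surely:

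1) If $\delta_n/\varepsilon_n\to0$, both parts of Theorem 2 hold for $\mathcal S(\hat f^{\delta_n})$.
2) If $\delta_n/\varepsilon_n\to\infty$, the Jacobians of the affine pieces converge uniformly to that of $f$. Every accumulation point in $\mathcal F$ of local minimizers is then a stationary point of $J_f$.

The constraint tightening of [1] uses only $\mathcal L$ and a bound $\mu$ on the prediction error. It therefore applies to (11) with the bound $\mu+\delta\mathcal L\mathbb 1$. The terminal cost has to be designed for the new model.

## IV. Case Study

Consider $f(y,u)=1.2y+u$ on $\mathcal W=[-\frac12,\frac12]^2$, with uniform noise, $\mathcal U=[-\frac12,\frac12]$ and no output constraints. Let $\mathcal L=\lambda\,[1.2\ \ 1]$, where $\lambda>1$ is a safety factor. The numbers below follow from the theorems, without simulation.

First, design an LQR law $u=-Ky$ from the Jacobian $(\hat a,\hat b)$ of $\hat f$ at the origin. The gain, when it exists, has the sign of $\hat a\hat b$, and it can stabilize the plant only if it is positive. By (5), the design asymptotically fails with probability at least

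$$1-\tfrac1{16}\big[(1+1/\lambda)^4+(1-1/\lambda)^4\big].$$

This exceeds $0.34$ for $\lambda=1.25$ and $0.67$ for $\lambda=2$. By contrast, finite differences with a vanishing step of larger order than $\varepsilon_n$ are consistent, by Lemma 1.

Next, take $\lambda=1.25$, $N=1$, $y_0=0.25$ and $\Psi=y_1^2+0.01u_0^2$. The true cost is strictly convex, with minimizer $u_0\approx-0.297$. The trapping condition is

$$0.01|u_0|<1.25\,|0.3+u_0|,$$

which fails only on an interval of length about $0.0048$. The local minimizers thus become dense in $99.5\%$ of $\mathcal U$, including all positive inputs, which push the output away from the origin.

Finally, the quadruple-tank controller of [1] has $d=12$ and $m=10$. With these dimensions and $\alpha=1$, the order in Theorem 3 is $n^{10/13}$. At horizon $N=8$ it is $n^{16/13}$, which grows faster than the data set. This comparison is only indicative, because trajectory data do not satisfy Assumption 2.

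The results are asymptotic, and their constants have not been estimated. They do not describe limit points with active constraints, or solvers whose steps jump over the traps. They are compatible with the stability theorem of [1], which concerns the global solution.

## Appendix

*Proof of Theorem 1:* We show that different winners come from independent groups of samples, and then find the orthant in which each winner lies.

*Step 1 (Separation).* Let $\psi(\tau)=\sum_i\Pr(\min(\xi_{t,i}^+,\xi_{t,i}^-)<\tau)$, which tends to zero with $\tau$. Fix $0<\tau<\min_i\bar e_i$ so small that $\psi(\tau)<1$ and the cubes $Q_k=Q(q_k,\tau)$ are disjoint subsets of $\mathcal W$. Put sample $t$ in *class* $(k,i,\pm)$ if

$$w_t\in Q_k,\qquad\xi_{t,i}^\pm<\tau,\qquad\min(\xi_{t,i'}^+,\xi_{t,i'}^-)\ge\tau\ \text{ for all }i'\ne i.$$

The classes are disjoint. Define $\check q_k$ as $\hat q_k$, except that at query $k$ the $(i,\pm)$ extremum in (1) is taken over class $(k,i,\pm)$ only. Empty classes have vanishing probability and are ignored.

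By Assumption 2 and (2), the least score at $q_k$ within each class $(k,i,\pm)$ tends to zero in probability. Scores are Lipschitz in the query. Induction on $k$, using (3), shows that $\check q_k\to q_k$ and that the least class scores at $\check q_k$ tend to zero, both in probability. Hence, with probability tending to one, every $(i,\pm)$ winner at $\check q_k$ among *all* samples has $w_t\in Q_k$ and $\xi^\pm_{t,i}<\tau$.

Condition on all inputs $w_t$, all noise components $e_{t,i}$ of output $i$, and all noise outside $Q_k$. This determines $\check q_k$ and the first $(i,\pm)$ winner there. If that winner lies in $Q_k$, its other noise components keep their original law. It therefore belongs to class $(k,i,\pm)$, except with probability at most $\psi(\tau)+o(1)$.

The query $\check q_k$ depends only on samples outside $Q_k$. So, almost surely, the samples inside $Q_k$ have distinct scores at $\check q_k$ and share no coordinate with it. Outside an event of probability at most $2Kn_y\psi(\tau)+o(1)$, it follows that $\hat q_k=\check q_k$ for all $k$, that $\hat f$ is affine near these points, and that

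$$\partial_j\hat f_i(\hat q_k)=\tfrac12\mathcal L_{ij}(s_j^++s_j^-).\tag{12}$$

Here $s^\pm=\pm\operatorname{sign}(\check q_k-w^\pm)$, and $w^\pm$ is the input of the winner within class $(k,i,\pm)$.

*Step 2 (Orthants).* Let $W$ be the input of a sample conditioned to lie in class $(k,i,\pm)$. Its density $\pi$ is continuous and positive on $Q_k$, and $W$ is independent of the noise. Fix $q$ near $q_k$ and $s\in\{-1,1\}^d$.

Parametrize the orthant $\pm\operatorname{sign}(q-w)=s$ by $w_j=q_j\mp\lambda s_j\omega_j$, where $\lambda>0$ and $\omega$ lies in the unit simplex $\Omega$. Then $dw=\lambda^{d-1}d\lambda\,d\omega$, and

$$\partial_\lambda\rho_i^\pm(q,w)=\sum_j\omega_j\big(\mathcal L_{ij}-s_j\partial_jf_i(w)\big)\ge\kappa.$$

We may thus change variables from $\lambda$ to $z=\rho_i^\pm(q,w)$. Put $b_j=\mathcal L_{ij}-s_j\partial_jf_i(q_k)$. As $(q,z)\to(q_k,0)$, we have $\lambda=(1+o(1))z/(b^T\omega)$ uniformly in $\omega$. The joint density of the orthant and of $z$ is therefore

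$$\int_\Omega\frac{\pi(w)\lambda^{d-1}}{\partial_\lambda\rho_i^\pm}\,d\omega=(1+o(1))\,\pi(q_k)z^{d-1}\int_\Omega(b^T\omega)^{-d}\,d\omega.$$

Integrating $\exp(-b^Tx)$ over $x\ge0$ in the same coordinates shows that the last integral equals $1/((d-1)!\prod_jb_j)$. After normalizing over $s$, the conditional probability of orthant $s$ given $z$ tends to

$$\prod_j\frac12\Big(1+s_j\frac{\partial_jf_i(q_k)}{\mathcal L_{ij}}\Big).\tag{13}$$

*Step 3 (Independence).* Condition on all class labels and on the samples in the classes of the queries before $k$. This fixes $\check q_k$. For each sample of a class $(k,i,\pm)$, condition also on its noise and on $\rho_i^\pm(\check q_k,w_t)$. The class winners are now determined, and their sign vectors are conditionally independent. Their values of $\rho_i^\pm$ tend to zero in probability, so their conditional laws tend to (13) in probability.

By induction on $k$, all sign vectors converge jointly to independent vectors with laws (13). Substituting in (12) and letting $\tau\to0$ proves the theorem. ■

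*Proof of Lemma 2:* Put $B=2\bar L+1$, $A=1+2B/\kappa$ and

$$\zeta_i^\pm(w)=Br\pm(\phi_i(w)-f_i(w)).$$

Since $|\phi_i(w)-f_i(w)|\le2\bar L\|w-v\|$, we have $r\le\zeta_i^\pm\le2Br$ on $Q(v,r)$, and $\zeta_i^\pm\le2ABr$ on $Q(v,Ar)$. Moreover,

$$\zeta_i^\pm(w)+\rho_i^\pm(q,w)-\zeta_i^\pm(q)=\mathcal L_i|q-w|\pm(\phi_i(w)-\phi_i(q))\in\big[0,\,2\bar L\|q-w\|\big].\tag{14}$$

Call a pair $(w,e)$ *forbidden* if $w\in Q(v,Ar)$ and $\xi_i^\pm<\zeta_i^\pm(w)$ for some $(i,\pm)$. The expected number of forbidden samples is at most $C_0\Lambda$, with $C_0$ independent of $\eta$.

Split $Q(v,r)$ into $M_\eta$ equal subcubes of side at most $\eta r/(4\bar L)$, where $M_\eta$ does not depend on $r$. For each subcube and each $(i,\pm)$, define a *target set*. It consists of the nonforbidden pairs with $w$ in that subcube and

$$0\le\xi_i^\pm-\zeta_i^\pm(w)\le\eta r/2.$$

For small $r$, a pair satisfying these inequalities can be forbidden only through another output, which has conditional probability $O(r^\alpha)$. By Assumption 3, each target set therefore has an expected count of at least $c_\eta\Lambda$.

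Consider the event that no sample is forbidden and every target set contains a sample. Its probability is at least

$$\exp(-C_0\Lambda)\big(1-2n_yM_\eta\exp(-c_\eta\Lambda)\big),$$

which gives the stated bound if $\Lambda_\eta$ is large.

On this event, let $q\in Q(v,r)$. Samples in $Q(v,Ar)$ have score at least $\zeta_i^\pm(q)$, by (14). All other samples have score at least $\kappa(A-1)r=2Br\ge\zeta_i^\pm(q)$, by (2). A target sample in the subcube of $q$ has score at most $\zeta_i^\pm(q)+\eta r$, again by (14). Thus $0\le E_i^\pm(q)-\zeta_i^\pm(q)\le\eta r$. Since $f_i+\frac12(\zeta_i^+-\zeta_i^-)=\phi_i$, the claim follows from (3). ■

*Proof of Lemma 3:* Use $\phi_k$ as the model at stage $k$, with input $\mathbf u+\Delta$. By induction on (8), the outputs are exactly $\mathbf y_f(\mathbf u)+\Sigma G|\Delta|$. Choose $\beta=1/(2\max(1,\|G\|))$. For $\|\Delta\|\le\beta r$, the regressors of this trajectory lie within $r/2$ of $v_k(\mathbf u)$.

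Let $H=\sum_{l=0}^{N-1}\bar L^l$, and require $H\eta\le1/2$. By induction on $k$, the regressors of $g$ stay in $Q(v_k(\mathbf u),r)$, and its output $y_k$ differs from that of the cones by at most $\eta r\sum_{l=0}^{k-1}\bar L^l$. Hence

$$\big\|\mathbf y_g(\mathbf u+\Delta)-\mathbf y_f(\mathbf u)-\Sigma G|\Delta|\big\|\le H\eta r.$$

Since $\mathcal K$ is compact in $\mathcal F$, these trajectories are feasible for small $r$. A first-order expansion gives

$$J_g(\mathbf u+\Delta)=J_f(\mathbf u)+|\Psi_y|^TG|\Delta|+\Psi_u^T\Delta+R,\qquad|R|\le C\eta r+o(r),$$

uniformly on $\mathcal K$, with $C$ independent of $\eta$. Since $\mathcal K\subset\mathcal T_<$ is compact, there are $a'\ge a>0$ with

$$a\|\Delta\|\le|\Psi_y|^TG|\Delta|+\Psi_u^T\Delta\le a'\|\Delta\|.$$

Choose $\eta$ and $r_0$ so that $|R|\le a\beta r/4$, and set $\beta'=a\beta/(4a')$. The left side of (10) is then at least $J_f(\mathbf u)+3a\beta r/4$. The right side is at most $J_f(\mathbf u)+a\beta r/2$. ■

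*Proof of Lemma 4:* Choose $\mathbf u^*\in\mathcal O$ whose $m$ entries are distinct. Choose $b>0$ so that these entries differ by more than $3b$ and $\mathcal K=Q(\mathbf u^*,b)\subset\mathcal O$. Write $r=r_n$ and $M=\lfloor b/(6Ar)\rfloor$. Consider the $M^m$ sites

$$\mathbf u=\mathbf u^*+3Ar(l\mathbb 1+z),\qquad l\in\{1,\dots,M\},\quad z\in\{0\}\times\{1,\dots,M\}^{m-1}.$$

They lie in $\mathcal K$ and are at least $3Ar$ apart.

Fix $z$. For large $n$, the $MN$ cubes $Q(v_k(\mathbf u),Ar)$ lie in $\mathcal W$ and are disjoint. Indeed, the last coordinate of $v_k(\mathbf u)$ is the last entry of $u_k$. It differs by at least $3Ar$ between different sites at the same stage, and by at least $2b$ between different stages.

In the Poisson model, Lemma 2 thus gives $M$ independent events, each of probability at least $p=2^{-N}\exp(-NC_0\Lambda_n)$, and each implying a trap at its site. By the Chernoff bound, fewer than $pM/2$ of them occur with probability at most $\exp(-pM/8)$. With $c_0=1/(2NC_0(d+\alpha))$, we have $pM\ge n^{1/(3(d+\alpha))}$ for large $n$.

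The Poisson model has exactly $n$ samples with probability at least $1/(3\sqrt n)$, and conditioning on this event recovers the original model. The probability of failure for some $z$ is therefore at most $3\sqrt n\,M^{m-1}\exp(-pM/8)$. This is summable in $n$. By the Borel–Cantelli lemma, at least $pM^m/2$ sites have traps for all large $n$. ■

*Proof of Theorem 3:* 1) Take $\mathcal K$ from Lemma 4 and $\eta$ from Lemma 3, and set $r_n=\Lambda_\eta^{1/(d+\alpha)}h_n$. The two lemmas give at least $ch_n^{-m}$ disjoint cubes $Q(\mathbf u,\beta r_n)\subset\mathcal O$, each containing a local minimizer. By (10), a path of nonincreasing cost that starts in $Q(\mathbf u,\beta'r_n)$ cannot leave $Q(\mathbf u,\beta r_n)$. The inner cubes have total volume at least $c$.

2) Write $h=h_n$, and cover $\mathcal O$ by $O(h^{-m})$ cubes $Q(\mathbf u,h)$ with centers in $\mathcal O$. It suffices to bound the expected count in one cube by a constant. Let

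$$Y=h^{-1}\max_{k,i,\pm}E_i^\pm(v_k(\mathbf u)).$$

By (4), $\Pr(Y\ge s)\le C\exp(-cs^{d+\alpha})$.

By (3), the prediction error at each $v_k(\mathbf u)$ is at most $hY$. Propagating it through the Lipschitz model gives $\|\mathbf y_{\hat f}(\mathbf u)-\mathbf y_f(\mathbf u)\|\le HhY$, with $H$ as in the proof of Lemma 3. By (9), every input in $Q(\mathbf u,h)$ then has predicted regressors within $Ch(1+Y)$ of $v_k(\mathbf u)$.

Each term of (1), and each of its two envelopes, is $\bar L$-Lipschitz. A sample that attains an extremum at such a regressor therefore has a score of at most $C_1h(1+Y)$ at $v_k(\mathbf u)$, for a constant $C_1$. Let $V_l$ count the samples having some score of at most $C_1h(1+l)$ at some $v_k(\mathbf u)$. By Lemma 1, $V_l$ is binomial with mean at most $C(1+l)^{d+\alpha}$. If $Y<l$, deleting all other samples does not change the predictions on $Q(\mathbf u,h)$.

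The coordinate hyperplanes through the remaining samples cut $\mathbb R^d$ into at most $(V_l+1)^d$ boxes. On each box, all terms of (1) are affine. Specifying the $2n_y$ extremal samples gives at most $(V_l+1)^{d+2n_y}$ convex polyhedra in total, on each of which the reduced predictor is affine.

Choosing one polyhedron per stage covers $Q(\mathbf u,h)$ by at most $(V_l+1)^\nu$ convex polyhedra on which $\mathbf y_{\hat f}$ is affine, where $\nu=N(d+2n_y)$. On each of them the cost is strictly convex and the feasible set is convex, so there is at most one local minimizer. By the Cauchy–Schwarz inequality and the moment bounds of the binomial law, the expected count is at most

$$\sum_{l\ge1}\big(\mathbb E(V_l+1)^{2\nu}\big)^{1/2}\Pr(Y\ge l-1)^{1/2}\le C\sum_{l\ge1}(1+l)^{\nu(d+\alpha)}\exp\big(-c(l-1)^{d+\alpha}\big)<\infty.\qquad■$$

*Proof of Theorem 4:* We build a sequence whose inputs lie exactly on cusps of the model. Assume that the row in the statement is the first, and work in the Poisson model.

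*Step 1 (Prescribing winners).* Scores and (3) keep their meaning for general exponents. Since $\mathcal W$ has unit side, (2) is replaced by

$$\kappa'\mathfrak d_i(q-w)\le\rho_i^\pm(q,w)\le2\mathfrak d_i(q-w),\qquad\kappa'=\kappa/\bar L\le1.$$

Put $\lambda=1+2/\kappa'$ and

$$a_i=n^{-1/(\alpha+\sum_j1/\mathcal P_{ij})},\qquad Z_i^\pm(q,s)=\{(w,e):\mathfrak d_i(q-w)+\xi_i^\pm\le s\}.$$

Fix $\tau>0$ with $\psi(\tau)<1$, as in the proof of Theorem 1. Say that $(i,\pm)$ is *isolated at $q$* if $Z_i^\pm(q,\lambda a_i)$ contains exactly one sample, and this sample meets three conditions:

- It lies in $Z_i^\pm(q,a_i)$.
- Its input lies in a prescribed open orthant around $q$.
- Its other noise components are at least $\tau$ from their endpoints.

This sample is then the unique winner, since its score is at most $2a_i$ and all others exceed $\kappa'\lambda a_i$.

By scaling, $Z_i^\pm(q,\lambda a_i)$ has expected count at most $C$, and the subset defined by the three conditions has expected count at least $c$. These bounds hold for large $n$, uniformly on compact subsets of the interior of $\mathcal W$. That subset is also disjoint from the sets $Z$ of all other pairs $(i,\pm)$, whatever their centers, because of its noise coordinates.

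Now fix a state $x$, an input $u$ and a sign $\sigma$. Require that $(1,\sigma)$ be isolated at $(x,u)$, with sample input $(x',u')$, and put $q=(x,u')$. This sample still has score at most $2a_1$ at $q$. All other samples have score above $\kappa'(\lambda-1)a_1=2a_1$, by subadditivity of $\mathfrak d_1$. Next, require that every other pair be isolated at $q$. Conditioning on the samples in $Z_1^\sigma((x,u),\lambda a_1)$ shows that all requirements hold with probability at least $c$.

On this event $\|\hat f(q)-f(q)\|\le\max_ia_i$. Moreover, for $z=(z^x,z^u)\to0$,

$$\hat f(q+z)=\hat f(q)+Dz+\tfrac\sigma2\,\omega(z^u)\mathbf e_1+o(\|z\|),\qquad\omega(z^u):=\mathfrak d_1((0,z^u)).\tag{15}$$

The entries in the state columns of the matrix $D$ can be given any prescribed signs through the choice of orthants.

*Step 2 (A strict minimizer).* Let $\mathbf u$ be as in the statement, with sign matrix $\Sigma$. For $k=0,\dots,N-1$, apply Step 1 to $u_k$ and to the state predicted from the modified inputs $u_0',\dots,u_{k-1}'$. Take $\sigma=(\Sigma_{k+1})_{11}$. Give the derivative of $y_{k+1,i}$ with respect to each predicted output $y_{l,j}$ in its regressor the sign $(\Sigma_{k+1})_{ii}(\Sigma_l)_{jj}$.

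If all stages succeed, $\mathbf u'$ and its predictions are within a deterministic $o(1)$ of $\mathbf u$ and $\mathbf y_f(\mathbf u)$. For large $n$ the constraints are thus inactive, and $\nabla_y\Psi$ has nonzero entries with signs $\Sigma$.

Fix such an $n$, and let $\bar\omega=\sum_k\omega(\Delta_k)$. The exponents in $\omega$ are below one, so $\|\Delta\|=o(\bar\omega)$ as $\Delta\to0$. Let $\Delta y_k$ be the change of the predictions from $\mathbf u'$ to $\mathbf u'+\Delta$. Induction on (15) gives $\Delta y_k=O(\bar\omega)$ and

$$\Sigma_{k+1}\Delta y_{k+1}\ge\tfrac12\omega(\Delta_k)\mathbf e_1-o(\bar\omega)\mathbb 1.$$

The cost increases by at least $c\bar\omega-o(\bar\omega)$, so $\mathbf u'$ is a strict local minimizer.

*Step 3 (Repetition).* Suppose also that the entries of $\mathbf u$ are distinct. Choose $b>0$ with $\max_ia_i=o(n^{-b})$. Try the construction at the sites $\mathbf u+ln^{-b}\mathbb 1$, $1\le l\le n^{b/2}$. Each stage of each trial uses only samples whose last input coordinate is within $O(\max_ia_i)$ of the corresponding entry of the site. These slabs are disjoint for large $n$.

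The trials are therefore independent, and all fail with probability at most $\exp(-cn^{b/2})$. Conditioning on $n$ samples and applying the Borel–Cantelli lemma, as in Lemma 4, proves the claim for $\mathbf u$. A countable dense set of such points gives the theorem. ■

*Proof of Theorem 5:* On each simplex of (11), $\partial_j\hat f^\delta$ equals $(\hat f(p+\delta\mathbf e_j)-\hat f(p))/\delta$ for some vertex $p$. Its $i$th entry is at most $\mathcal L_{ij}$ in absolute value, so $\hat f^\delta$ is $\mathcal L$-Lipschitz. Also, (11) is a convex combination of values of $\hat f$ on the cell of $q$, which gives the error bound.

In case 1, $\|\hat f^{\delta_n}-\hat f\|=o(\varepsilon_n)$, so part 1 of Theorem 2 applies. The proof of its part 2 uses only (9) and uniform convergence, and both hold here.

In case 2 we use the usual error bound for noisy difference quotients (see, e.g., [14]). On each simplex, $\partial_j\hat f^{\delta_n}$ differs from $\partial_jf$ by at most $2\|\hat f-f\|/\delta_n$ plus the oscillation of $\partial_jf$ on the cell. Both terms tend to zero uniformly, the first by Lemma 1.

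Let local minimizers $\mathbf u_n$ tend to $\mathbf u\in\mathcal F$ along a subsequence. The constraints are eventually inactive, so the one-sided derivative of the cost at $\mathbf u_n$ in any direction $\Delta$ is nonnegative. This derivative is given by the chain rule, using at each stage the Jacobian of a simplex that contains the regressor. It therefore converges to $\nabla J_f(\mathbf u)^T\Delta$. Since $\Delta$ is arbitrary, $\nabla J_f(\mathbf u)=0$. ■
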